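# Optimal Bundle Pricing with a Price Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $m$ items in unlimited supply, and $n$ bidders with known valuations buy bundles at the sum of the item prices. Grigoriev, van Loon, Uetz and Vredeveld obtained a PTAS for this otherwise hard problem under a monotonicity condition that is modelled on price ladders, but that forces almost all prices to be nearly equal. We ask whether the ladder alone, that is, a prescribed order of the item prices, is enough. We show that it is, provided that each bidder chooses among a bounded number $d$ of bundles, which may have any size. The order may be partial, of bounded width $w$. With $N=n+m+d$, we compute a $(1+\varepsilon)$-approximation in time $N^{O(w/\varepsilon)}$ for single minded bidders, and in time $N^{O(w\log d/\varepsilon^2)}$ for $d\ge2$. The problem is strongly NP-hard, and under the Gap Exponential Time Hypothesis both exponents are optimal up to constant factors.

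**Keywords:** Price optimization, price ladder, approximation schemes, computational complexity

## 1 Introduction

Suppose that a seller puts a price on each of her items, and that each bidder buys the bundle he wants if its total price does not exceed his valuation. Often the seller knows in advance how the prices must be ranked, because a better product may not be cheaper than a plainer one. Such a ranking is called a *price ladder*. It says nothing about the size of the prices, which may differ by many orders of magnitude.

Without restrictions on the prices, the maximum revenue is hard to approximate [4, 7]. Grigoriev, van Loon, Uetz and Vredeveld [11] took price ladders as the inspiration for a different restriction, *global envy-freeness*, under which no bundle costs more than a bundle with more items. The analysis of their PTAS first supposes that the order of the optimal prices is known. It then uses that all but a few of these prices are nearly equal. This raises a question that seems not to have been considered: is the second ingredient needed, or does the order of the prices suffice?

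First, we show that the order suffices for single minded bidders. In particular, anyone who is told the order of an optimal *unrestricted* price vector can approximate the unrestricted optimum arbitrarily well in polynomial time. In this sense, all the hardness of approximation lies in finding the order.

Second, we let each bidder choose among several bundles. Lowering a price can now make a bidder switch to a much cheaper bundle, and the argument for single minded bidders fails. We show that a PTAS still exists, and we determine how its exponent depends on the number of bundles per bidder.

### 1.1 Model

Let $I=\{1,\dots,m\}$ be the items and $J=\{1,\dots,n\}$ the bidders. Except in Section 2.3, the availability of items is unlimited. Bidder $j$ has a list $\mathcal B_j$ of at least one and at most $d$ nonempty bundles $A\subseteq I$, with rational valuations $b_j(A)>0$. We put $b_j(\emptyset)=0$ and denote the largest valuation by $B$. Bidders are *$d$-minded*, and *single minded* if $d=1$.

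For a price vector $p\ge0$ let $p(A)=\sum_{i\in A}p_i$. The *utility* of bidder $j$ is
$$u_j(p)=\max\{b_j(A)-p(A): A\in\mathcal B_j\cup\{\emptyset\}\}.$$
Envy-freeness means that he receives a bundle attaining this maximum. Among these, the seller picks a most expensive one. Its price is the *payment* $r_j(p)$, and the revenue is $\Pi(p)=\sum_j r_j(p)$. For $d=1$ this is the combinatorial pricing model of [11].

**Definition 1.** *A ladder is a partial order $\preceq$ on $I$. Its width $w$ is the largest number of pairwise incomparable items. A vector $p\ge0$ is admissible if $p_i\le p_{i'}$ whenever $i\preceq i'$. The ladder pricing problem asks for an admissible vector of maximum revenue, denoted by $\mathrm{OPT}$.*

The usual price ladder is a total order, so $w=1$. A $(1+\varepsilon)$-approximation is an admissible vector with revenue at least $\mathrm{OPT}/(1+\varepsilon)$. We write $N=n+m+d$. Running times omit a factor polynomial in the encoding length of the valuations, and logarithms are binary.

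### 1.2 Related work

For single minded bidders and unrestricted prices, a uniform price gives an $O(\log n+\log m)$-approximation [12], and this extends to general valuations [3]. Demaine et al. [7] proved semi-logarithmic hardness. Chalermsook et al. [4] raised it to $\log^{1-\varepsilon}(n+m)$, unless NP has quasi-polynomial time algorithms. Approximation schemes are known for a constant number of items [13], for the highway problem [9], and under global envy-freeness [10, 11]. Global envy-freeness does not fix the order of the prices, so it neither implies a ladder nor is implied by one.

Price ladders go back to Rusmevichientong et al. [16] and Aggarwal et al. [1], whose bidders buy one item each. The closest result to ours is the PTAS of Chawla et al. [5] for partially ordered items, with exponent $\mathrm{poly}(w,1/\varepsilon)$. We take the width parameter from them. Their order restricts the *valuations*: an item is worthless to a bidder who has a higher one. Hence only bundles of at most $w$ items matter, and a total order means unit demand. On the other hand, they do not bound $d$. Our order restricts only the *prices*. A large bundle can draw its price from many price scales at once, so we cannot treat the scales separately as they do. We know of no earlier polynomial time constant factor approximation for our problem, even for $w=d=1$.

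We use several known tools. Geometric price grids appear in [13]. Giving a small discount to protect revenue against rounding is an idea of Nisan, see [2]. Lemma 3 is a form of the scaling argument of [3, 6]. Algorithm 1 computes a least fixed point in the manner of Tarski [17].

### 1.3 Our results

For single minded bidders we give a $(1+\varepsilon)$-approximation in time $N^{O(w/\varepsilon)}$ (Theorem 2). Guessing where the ladder crosses each power of $1+\varepsilon$ would take quasi-polynomial time. We guess instead how many units are sold at or above each such price, and recover the prices by an ascending procedure. The same method handles the affine price functions of [11], if the coefficients are small nonnegative integers and the variables obey a ladder (Corollary 1). The problem is strongly NP-hard already for $w=d=1$ (Theorem 1). With limited availability, the ladder does not help (Theorem 3).

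For $d\ge2$ we give a $(1+\varepsilon)$-approximation in time $N^{O(w\log d/\varepsilon^2)}$ (Theorem 5). The main step is to compute a polynomially long list of vectors, one of which bounds nearly all optimal payments from above and has sum $O(\mathrm{OPT})$.

Under Gap-ETH, both exponents are optimal up to a constant factor, for all $w$ and $d$ and all sufficiently small $\varepsilon$ (Theorem 4). Thus, under that hypothesis, a second bundle per bidder raises the exponent from $1/\varepsilon$ to $1/\varepsilon^2$, and no PTAS exists if $d$ or $w$ is unbounded.

## 2 Single minded bidders

### 2.1 Complexity

Our reductions make the ladder harmless by cutting items into parts. In a *block instance*, the items are partitioned into blocks $1,\dots,g$. Each block is totally ordered, and items of different blocks are incomparable. For an integer $T\ge1$, call an admissible vector *$T$-flat* if all prices are at most $T+1$, and all prices outside block 1 are at least $T$.

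**Lemma 1.** *Given a block instance and integers $T,w\ge1$, one can construct an instance with the same $n$, $d$ and valuations, a ladder of width at most $w$, and at most $mTe^{2g/(wT)}$ items. Its optimum is at least the revenue of any $T$-flat vector of the block instance, and at most the optimum of the block instance.*

*Proof.* Arrange the blocks in at most $w$ sequences of length at most $\lceil g/w\rceil$, with block 1 first in its sequence. For a sequence of length $\ell$, define $m_\ell=T$ and $m_t=\lceil(1+1/T)m_{t+1}\rceil$ for $t<\ell$. Then $m_t\le(1+2/T)m_{t+1}$, so $m_t\le Te^{2g/(wT)}$.

Replace each item of the $t$-th block by $m_t$ *parts*, also in every bundle. Order the parts of one sequence linearly, first by block and then by the order within the block, keeping the parts of an item consecutive.

Given admissible prices for the parts, summing over the parts of each item gives an admissible vector for the block instance with the same bundle prices. Conversely, divide the prices of a $T$-flat vector evenly over the parts. The result is admissible because $(T+1)/m_t\le T/m_{t+1}$. □

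**Theorem 1.** *Ladder pricing is strongly NP-hard, even for single minded bidders and a total order.*

*Proof.* Let $G=(V,E)$ be a graph with independence number $\alpha$. We use a variant of the gadgets in [11]. Each vertex $v$ is an item and forms its own block. The bundle $\{v\}$ is requested by $3T$ bidders with valuation $T+1$ and by two bidders with valuation $T$. For each edge $\{u,v\}$, one bidder requests $\{u,v\}$ with valuation $2T+1$. Let $R=(3T^2+2T)|V|+2T|E|$.

Price a maximum independent set at $T+1$ and all other items at $T$. This vector is $T$-flat, and its revenue is at least $R+T\alpha$.

For an arbitrary vector $p$, let $S=\{v: T+\frac23<p_v\le T+1\}$, and let $e(S)$ be the number of edges inside $S$. The bidders of a vertex pay at most $3T^2+3T$ in total if it is in $S$, and at most $3T^2+2T$ otherwise. The bidder of an edge inside $S$ buys nothing. So the revenue is at most $R+|E|+T(|S|-e(S))$. Since $|S|-e(S)\le\alpha$, the instance from Lemma 1 satisfies
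$$R+T\alpha\ \le\ \mathrm{OPT}\ \le\ R+T\alpha+|E|. \tag{1}$$
For $w=1$ and $T=|V|+|E|+1$, it has polynomial size and polynomially bounded valuations, and $\mathrm{OPT}$ determines $\alpha$. □

### 2.2 Approximation scheme

The following preparations apply to every $d$. It suffices to find revenue $(1-O(\varepsilon))\mathrm{OPT}$, where $1/\varepsilon\ge2$ is an integer. The problem can be solved exactly by $(d+1)^n$ linear programs, one for each assignment of bundles to bidders. We may therefore assume $n\ge1/\varepsilon$.

Scale the valuations so that $B=N^8$. The uniform price $B/m$ sells at least one item, so $\mathrm{OPT}\ge N^7$, and hence
$$(8nm+2)\log B\le\varepsilon^2\,\mathrm{OPT}. \tag{2}$$
Fix an optimal vector $p^*$. We may assume that its entries are at most $2B$, since capping prices at $2B$ preserves admissibility and changes no payment.

For $1<\rho\le B$, the *levels* are $\theta_0=0$ and $\theta_\ell=\rho^{\ell-1}$ for $\ell=1,\dots,k$, where $k=1+\lfloor\log_\rho 2B\rfloor$. A *$\rho$-vector* is an admissible vector all of whose entries are levels. Rounding each entry of $p^*$ down to a level gives a $\rho$-vector $p^\circ$ with
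$$p^\circ(A)\le p^*(A)\le\rho\,p^\circ(A)+m\qquad\text{for all }A\subseteq I. \tag{3}$$

A *demand function* $q$ assigns to every $\rho$-vector $p$ a vector $q(p)\in\mathbb R^m_{\ge0}$, computable in polynomial time. We require that $\sum_iq_i(p)\le Q$ for a known $Q=N^{O(1)}$, and that $p\le p'$ implies $q(p)\ge q(p')$. Its *value* is $\Psi(p)=\sum_ip_iq_i(p)$.

Partition the items into chains $C_1,\dots,C_w$ by Dilworth's theorem, and let
$$Q_{c,\ell}(p)=\sum_{i\in C_c:\ p_i\ge\theta_\ell}q_i(p).$$
These numbers are nonincreasing in $\ell$, and
$$\Psi(p)=\sum_{c=1}^w\sum_{\ell=1}^k(\theta_\ell-\theta_{\ell-1})\,Q_{c,\ell}(p). \tag{4}$$
For a precision $0<\eta\le1$, the *quantities* are $0$ and those numbers $(1+\eta)^t/(2Bw)$, $t=0,1,\dots$, that are at most $Q$. A *target* is an array $(\tau_{c,\ell})$ of quantities that is nonincreasing in $\ell$ for each $c$.

> **Algorithm 1:** Ascending prices.
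>
> **Input:** A ladder, parameters $\rho$ and $\eta$, and a demand function $q$.
>
> For each target $\tau$, start from $p=0$. While $Q_{c,\ell}(p)<\tau_{c,\ell}$ for some $c,\ell$:
> - Let $i$ be the highest item of $C_c$ with $p_i<\theta_\ell$. If there is none, abandon $\tau$.
> - Set $p_{i'}:=\max\{p_{i'},\theta_\ell\}$ for all $i'\succeq i$.
>
> **Output:** The list of final vectors $p$, for all targets that were not abandoned.

**Lemma 2.** *Let $1/(\rho-1)$ and $1/\eta$ be at most $N^{O(1)}$. For every $\rho$-vector $p^\circ$, Algorithm 1 outputs a $\rho$-vector $p\le p^\circ$ with $\Psi(p)\ge(1-\eta)\Psi(p^\circ)-1$. It spends polynomial time per target, and the number of targets is at most*
$$\Bigl(2+\frac{\log\rho}{\eta}\Bigr)^{O(w\log N/\log\rho)}.$$

*Proof.* Each iteration keeps $p$ admissible and raises some price to a higher level. So there are at most $mk$ iterations per target. There are $h=O(\log N/\eta)$ positive quantities, and hence $\binom{k+h}{k}^w\le(e(1+h/k))^{wk}$ targets. As $k=\Theta(\log N/\log\rho)$, the bound follows.

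Let $\tau$ be the target obtained by rounding each $Q_{c,\ell}(p^\circ)$ down to a quantity. We claim that $\tau$ is not abandoned and that $p\le p^\circ$ holds throughout.

Suppose that $p\le p^\circ$ and $Q_{c,\ell}(p)<\tau_{c,\ell}$. The sets $U=\{i\in C_c:p_i\ge\theta_\ell\}$ and $U^\circ=\{i\in C_c:p^\circ_i\ge\theta_\ell\}$ are upper segments of $C_c$, and $U\subseteq U^\circ$. If they were equal, then $q(p)\ge q(p^\circ)$ would give $Q_{c,\ell}(p)\ge Q_{c,\ell}(p^\circ)\ge\tau_{c,\ell}$, a contradiction. So the item $i$ sought by the algorithm exists and lies in $U^\circ$. Since $p^\circ$ is admissible, $p^\circ_{i'}\ge\theta_\ell$ for all $i'\succeq i$. This proves the claim.

At termination, $Q_{c,\ell}(p)\ge\tau_{c,\ell}\ge(1-\eta)Q_{c,\ell}(p^\circ)-1/(2Bw)$ for all $c$ and $\ell$. Now apply (4) and $\theta_k\le2B$. □

**Theorem 2.** *For single minded bidders, unlimited availability and a ladder of width $w$, a $(1+\varepsilon)$-approximation can be computed in time $N^{O(w/\varepsilon)}$.*

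*Proof.* Let $q_i(p)$ be the number of bidders who can afford their bundle and whose bundle contains $i$. This is a demand function with value $\Psi=\Pi$. Run Algorithm 1 with $\rho=1+\varepsilon$ and $\eta=\varepsilon$, and return the best vector of the list. There are $N^{O(w/\varepsilon)}$ targets.

Every bidder who buys at $p^*$ also buys at $p^\circ$. So (3) gives $\Pi(p^\circ)\ge(\mathrm{OPT}-nm)/(1+\varepsilon)$. By Lemma 2 and (2), we obtain revenue at least $(1-3\varepsilon)\mathrm{OPT}$. □

In the affine model of [11], the seller chooses variables $x_1,\dots,x_K$. Bidder $j$ pays $a_{j0}+\sum_{i=1}^Ka_{ji}x_i$ if this is at most his valuation $b_j$, and nothing otherwise.

**Corollary 1.** *Suppose that availability is unlimited, that $a_{j0}\ge0$ and $a_{ji}\in\{0,1,\dots,a\}$ for $i\ge1$, and that $x\ge0$ must respect a ladder of width $w$. Then a $(1+\varepsilon)$-approximation can be computed in time $(n+K+a)^{O(w/\varepsilon)}$.*

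*Proof.* Set aside the bidders whose payment does not depend on $x$. Let $N=n+K+a$, and scale the $b_j$ and $a_{j0}$ so that $B=N^8$. A suitable uniform $x$ shows that $\mathrm{OPT}\ge B$. Repeat the previous proof, with $q_i(x)$ equal to the sum of $a_{ji}$ over the bidders who buy. The additive rounding loss is now at most $nKa\le N^3$. The vector given by Lemma 2 lies below the optimal one, so it also collects $a_{j0}$ from every bidder who buys in the optimum. □

### 2.3 Limited availability of items

Suppose now that each item has a limited number of copies. As in [11], every bidder who can afford his bundle must receive it, and no item may be oversold. The reduction used there for affine price functions can be made to respect a ladder.

**Theorem 3.** *With limited availability, single minded bidders and a totally ordered ladder, it is NP-hard to approximate the maximum revenue within $n^{1-\varepsilon}$, for any $\varepsilon>0$.*

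*Proof.* Take a graph on $n$ vertices, with one bidder per vertex and one item per edge. A bidder requests his incident edges, together with private items that bring the size of his bundle to $n$. Each item has one copy. Order the items arbitrarily as $1,\dots,m$, give item $i$ the base price $m+i$, and let each valuation be the base price of the bundle. All valuations lie in $[nm,2nm]$.

In any feasible solution the buyers form an independent set. Conversely, given an independent set $S$, raise the base price of one private item of each bidder outside $S$ by $1/2$. The ladder is respected, and exactly the bidders in $S$ buy. So the optimum lies between $nm\alpha$ and $2nm\alpha$, where $\alpha$ is the independence number. Finally, $\alpha$ is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ [18]. □

## 3 Bidders with several bundles

### 3.1 Complexity

We use the Gap Exponential Time Hypothesis (Gap-ETH) [8, 14] in the following form. There are constants $\kappa,\zeta,D>0$ such that the next task cannot be solved in time $O(2^{\zeta\mu})$. Given is a 3-CNF formula with $\mu$ clauses, in which each variable occurs at most $D$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\kappa\mu$ clauses. The bound on occurrences costs no generality, by the linear size reduction of [15].

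**Theorem 4.** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for all fixed $w,d\ge1$ and $0<\varepsilon<\varepsilon_0$, ladder pricing with $d$-minded bidders and width at most $w$ has no $(1+\varepsilon)$-approximation algorithm with running time $O(N^{cX})$. Here*
$$X=w/\varepsilon\quad\text{if }d=1,\qquad X=w\log d/\varepsilon^2\quad\text{if }d\ge2.$$

With a second bundle, a bidder can react to a relative price difference of $\varepsilon^2$ by changing his payment by a fraction $\varepsilon$. With $d$ bundles, he can read about $\log d$ bits from the position of one price step in the ladder. The proof is in Appendix A.

### 3.2 Approximation scheme

Let $d\ge2$, keep the preparations of Section 2.2, and write $r_j^*=r_j(p^*)$. The number of copies sold is no longer a demand function, because a lower price for one item can reduce the sales of another. We replace the revenue by a surrogate that depends on estimates of the optimal payments.

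An *estimate* is a vector $s\in\mathbb R^n_{\ge0}$, and its *size* is $|s|=\sum_js_j$. It *covers* bidder $j$ if $s_j\ge r^*_j$. Its *deficit* $\mathrm{def}(s)$ is the sum of $r_j^*$ over the bidders it does not cover. Define
$$\Phi_s(p)=\sum_{j\in J}\ \sum_{A\in\mathcal B_j}\min\{s_j,\,p(A)\}\ \le\ d\,|s|.$$
For an integer $t\ge0$ with $2^t\le N^{O(1)}$, the map $p\mapsto\Phi_s(2^tp)$ is the value of the demand function
$$q_i(p)=\sum_{j\in J}\ \sum_{A\in\mathcal B_j:\ i\in A}\min\{2^t,\ s_j/p(A)\}, \tag{5}$$
where the minimum is read as $2^t$ if $p(A)=0$.

**Lemma 3.** *For every admissible $p$, every bidder $j$ and every integer $t\ge1$,*
$$u_j(p/2)-u_j(p)\ge r_j(p)/2\qquad\text{and}\qquad\sum_{j\in J}\bigl(u_j(p)-u_j(2^tp)\bigr)\le t\cdot\mathrm{OPT}.$$

*Proof.* The bundle that $j$ receives at $p$ costs $r_j(p)/2$ less at $p/2$, which gives the first inequality. It costs $r_j(p)$ more at $2p$, so $u_j(p)-u_j(2p)\le r_j(p)$. Sum this over all bidders and over the admissible vectors $p,2p,\dots,2^{t-1}p$. □

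We first show that a small estimate with small deficit is all we need.

**Lemma 4.** *Given an estimate $s$ with $|s|\le24\,\mathrm{OPT}$, one can find an admissible vector with revenue at least $(1-4\varepsilon)\mathrm{OPT}-\mathrm{def}(s)$ in time $N^{O(w\log d/\varepsilon^2)}$.*

*Proof.* Run Algorithm 1 for $\Phi_s$ with $\rho=1+\varepsilon^2$ and $\eta=\varepsilon^2/(24d)$. Return the best of the vectors $(1-\varepsilon)p$, for $p$ in the list. Since $(\log\rho)/\eta=O(d)$, the running time is as stated.

By Lemma 2, the list contains $p\le p^\circ$ with $\Phi_s(p^\circ)-\Phi_s(p)\le\varepsilon^2\mathrm{OPT}+1$. Let $\lambda_j\ge0$ be the contribution of bidder $j$ to this difference.

Consider a covered bidder $j$. Write $r=r_j^*$ and $\Delta_j=\varepsilon^2r+m+\lambda_j$, and let $A\in\mathcal B_j\cup\{\emptyset\}$. By (3),
$$\min\{r,p^*(A)\}-\min\{r,p^\circ(A)\}\le\varepsilon^2r+m.$$
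Since $r\le s_j$, also $\min\{r,p^\circ(A)\}-\min\{r,p(A)\}\le\lambda_j$. Hence
$$\min\{r,p^*(A)\}\le p(A)+\Delta_j. \tag{6}$$

Now let $A^*$ and $A$ be the bundles that $j$ receives at $p^*$ and at $(1-\varepsilon)p$. We claim that $p(A)\ge r-\Delta_j/\varepsilon$. If $p^*(A)\ge r$, this follows from (6). Otherwise, (6) and the optimality of the two choices give
$$r-p(A)-\Delta_j\le p^*(A^*)-p^*(A)\le b_j(A^*)-b_j(A)\le(1-\varepsilon)\bigl(p(A^*)-p(A)\bigr).$$
As $p(A^*)\le r$, we get $\varepsilon(r-p(A))\le\Delta_j$, which is the claim.

By (2), the numbers $\Delta_j$ sum to at most $3\varepsilon^2\mathrm{OPT}$. So the revenue of $(1-\varepsilon)p$ is at least $(1-\varepsilon)(\mathrm{OPT}-\mathrm{def}(s)-3\varepsilon\,\mathrm{OPT})$, and the lemma follows. □

The obvious estimate gives each bidder his largest valuation. Its size can be of order $\mathrm{OPT}\cdot\log N$, which is too large for a polynomial running time. The next lemma halves our bound on the size. An estimate of size $O(L\cdot\mathrm{OPT})$ is processed on a grid of ratio $2^L$, so the larger the estimate, the cheaper the step.

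**Lemma 5.** *Let $L\le\log B$ be a positive integer, and let $s$ be an estimate with $|s|\le48L\cdot\mathrm{OPT}$. One can compute a list of estimates of size at most $24L\cdot\mathrm{OPT}$, one of which has deficit at most $\mathrm{def}(s)+(4\varepsilon/L)\mathrm{OPT}$. The list has length at most $N^{O((w/L)\log(dL/\varepsilon))}$, and the running time is this bound times a fixed polynomial.*

*Proof.* Put
$$\gamma=\frac{\varepsilon}{48L^2},\qquad H=L+4+\Bigl\lceil\log\frac1\gamma\Bigr\rceil,\qquad\Psi(p)=\sum_{t=0}^H\Phi_s(2^tp).$$
Since $2^H=N^{O(1)}$, (5) shows that $\Psi$ is the value of a demand function. Run Algorithm 1 with $\rho=2^L$ and $\eta=\gamma/(d(H+1))$. As $L/\eta=(dL/\varepsilon)^{O(1)}$, the number of targets is as stated. For each $p$ in the list, output the estimate
$$s'_j=4\bigl(u_j(p/2)-u_j(2^{L+4}p)\bigr),\qquad j\in J.$$
By Lemma 3, $|s'|\le4(L+5)\mathrm{OPT}\le24L\cdot\mathrm{OPT}$.

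We have $\eta\Psi(p^\circ)\le\gamma|s|\le(\varepsilon/L)\mathrm{OPT}$. So the list contains $p\le p^\circ$ with $\Psi(p^\circ)-\Psi(p)\le(\varepsilon/L)\mathrm{OPT}+1$. Fix this $p$, and let $\lambda_j\ge0$ be the contribution of bidder $j$ to the difference.

Call a bidder covered by $s$ *exceptional* if $r_j^*<\gamma s_j$, or $r^*_j<8m$, or $\lambda_j>s_j/2$. By (2), the optimal payments of the exceptional bidders sum to at most
$$\gamma|s|+8nm+2\sum_j\lambda_j\le(4\varepsilon/L)\,\mathrm{OPT}.$$
It remains to show that $s'$ covers every other bidder $j$ who is covered by $s$. Write $r=r_j^*$ and $P=2^{L+4}p$. We first prove that
$$A\in\mathcal B_j\ \text{ and }\ p^*(A)\ge r/4\quad\Longrightarrow\quad P(A)\ge r/2. \tag{7}$$

Choose the integer $t$ with $2^{-L-4}r<2^{-t}s_j\le2^{-L-3}r$. Since $\gamma s_j\le r\le s_j$, we have $0\le t\le H$. If $p^*(A)\ge r/4$, then (3) and $m\le r/8$ give $p^\circ(A)\ge2^{-L-3}r\ge2^{-t}s_j$. So the term of $\Psi(p^\circ)$ that belongs to $j$, $A$ and $t$ equals $s_j$. As $\lambda_j\le s_j/2$, the same term of $\Psi(p)$ is at least $s_j/2$. Therefore $p(A)\ge2^{-t-1}s_j>2^{-L-5}r$, which proves (7).

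Let $A$ be the possibly empty bundle that $j$ receives at $P$. If $p^*(A)\ge r/4$, then (7) and Lemma 3 give
$$u_j(p/2)-u_j(P)\ge u_j(P/2)-u_j(P)\ge r/4.$$
Otherwise $u_j(P)\le b_j(A)\le u_j(p^*)+r/4$, whereas $p\le p^*$ and Lemma 3 give
$$u_j(p/2)\ge u_j(p^*/2)\ge u_j(p^*)+r/2.$$
In both cases $s_j'\ge r$. □

**Theorem 5.** *For $d$-minded bidders with $d\ge2$, unlimited availability and a ladder of width $w$, a $(1+\varepsilon)$-approximation can be computed in time $N^{O(w\log d/\varepsilon^2)}$.*

*Proof.* Start with the estimate $s_j=u_j(0)$, which has deficit zero. Let $\mathbf 1$ be the all-ones vector. We have $u_j(0)\le u_j(\mathbf 1)+m$, and all utilities vanish at $2^{\lceil\log B\rceil}\mathbf 1$. Lemma 3 and (2) give $|s|\le(\log B+2)\mathrm{OPT}$. If $L_0$ is the largest power of two with $L_0\le\log B$, then $|s|\le48L_0\cdot\mathrm{OPT}$.

For $L=L_0,L_0/2,\dots,1$, replace every current estimate by the list of Lemma 5. The size bound after one round is the bound required in the next. At the end, all estimates have size at most $24\,\mathrm{OPT}$, and one has deficit at most $\sum_{i\ge0}4\varepsilon2^{-i}\,\mathrm{OPT}=8\varepsilon\,\mathrm{OPT}$. The number of estimates is at most $N^{O(Y)}$, where
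$$Y=w\sum_{i\ge0}2^{-i}\log(2^id/\varepsilon)=O\bigl(w\log(d/\varepsilon)\bigr).$$
Apply Lemma 4 to each of them and return the best vector found. Its revenue is at least $(1-12\varepsilon)\mathrm{OPT}$, and the running time is as stated. No step requires knowing $\mathrm{OPT}$ or $p^*$. □

## 4 Conclusion

With unlimited availability and a bounded number of bundles per bidder, the order of the item prices is enough for a PTAS. No homogeneity of the items is needed. Two questions remain. One is whether the lower bounds of Theorem 4 already follow from the Exponential Time Hypothesis. The other concerns ladders on bundles, of which global envy-freeness is an example. The coordinatewise maximum of two feasible price vectors then need not be feasible, and it is not clear what should replace the ascending step of Algorithm 1.

## A Proof of Theorem 4

Take a formula with $\mu$ clauses as in Gap-ETH. We speak of the *yes case* if it is satisfiable, and of the *no case* if every assignment violates at least $\kappa\mu$ clauses.

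Let $G=(V,E)$ have a vertex for each occurrence of a literal. Two vertices are adjacent if they lie in the same clause or are contradictory. Then $|V|+|E|=O(\mu)$. The independence number $\alpha$ equals $\mu$ in the yes case and is at most $(1-\kappa)\mu$ in the no case.

For $d=1$ we use the instance of Theorem 1. For $d\ge2$ we need a gadget.

**Tests.** Let $F$ be a positive integer and $T=F^2$. Block 1 consists of one item $f$, the *fee*. A *test* consists of a size $\ell\in\{1,2\}$, a sign $\sigma\in\{-1,1\}$, and a nonempty family of pairs $(A,A')$ of $\ell$-element subsets of $I\setminus\{f\}$. A vector $p$ *passes* the test if
$$\min p(A)+\sigma\le\min p(A'),$$
where both minima range over the pairs of the test. It *weakly passes* the test if $p(A')-p(A)\ge\sigma-\frac14$ for some pair.

Given $K$ tests, create one bidder for each. For every pair $(A,A')$ of his test, he values $A\cup\{f\}$ at $\ell T+F+3$ and $A'$ at $\ell T+3+\sigma$. Add $4FK$ bidders who value $\{f\}$ at $F$. Let $R=4F^2K+T\sum\ell$, where the sum is over the tests, so that $R\le6F^2K$.

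**Lemma 6.** *A $T$-flat vector with $p_f=F$ that passes $P$ tests has revenue at least $R+FP$. Any vector that weakly passes at most $P$ tests has revenue at most $R+FP+4K$.*

*Proof.* Under the $T$-flat vector, every listed bundle has nonnegative utility, so each test bidder pays at least $\ell T$. If his test is passed, then a bundle containing $f$ maximizes his utility, and he pays at least $\ell T+F$. The other bidders pay $4F^2K$ in total.

Under any vector, a test bidder pays at most $\ell T+F+3$ if he receives $f$, and at most $\ell T+4$ otherwise. If $p_f\notin[F-\frac14,F]$, the other bidders pay at most $4F^2K-FK$, so the revenue is at most $R+4K$. If $p_f\in[F-\frac14,F]$ and a test bidder receives $A\cup\{f\}$, then he weakly prefers it to $A'$. This means $p(A')-p(A)\ge\sigma-(F-p_f)\ge\sigma-\frac14$, so his test is weakly passed. □

We now give two systems of $K=O(\mu)$ tests. Each comes with a number $P\le K$, known in advance, with the following properties. In the yes case, some $T$-flat vector with $p_f=F$ passes at least $P$ tests. In the no case, no admissible vector weakly passes more than $P-\kappa\mu$ tests.

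**The case $2\le d<12$.** For each vertex $v$ create items $x_v$ and $y_v$, each in its own block. Vertex $v$ has a test with sign $1$ and the single pair $(\{y_v\},\{x_v\})$. Edge $\{u,v\}$ has a test with sign $-1$ and the single pair $(\{x_u,x_v\},\{y_u,y_v\})$. The bidders are 2-minded. Let $P=|E|+\mu$.

Price $x_v$ at $T+1$ for $v$ in a maximum independent set, and all other items except $f$ at $T$. This passes $|E|+\alpha$ tests. For any vector $p$, let $S$ be the set of vertices $v$ with $p_{x_v}-p_{y_v}\ge\frac34$. These are the vertices whose test is weakly passed. The test of an edge inside $S$ is not weakly passed, because $\frac34+\frac34>\frac54$. So at most $|E|+|S|-e(S)\le|E|+\alpha$ tests are weakly passed.

**The case $d\ge12$.** Let $\beta=\lfloor\log(d/6)\rfloor$ and $M=2^\beta$. Partition the variables into at most $\lceil3\mu/\beta\rceil$ groups of size $\beta$, adding dummy variables if necessary. Number the assignments to a group $1,\dots,M$. Each group has its own two blocks
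$$x_0\preceq x_1\preceq\dots\preceq x_M\qquad\text{and}\qquad y_M\preceq\dots\preceq y_1.$$

Each clause has a *clause test* with sign $1$. It contains the pair $(\{x_{a-1},y_a\},\{x_a,y_a\})$ for every group and every assignment $a$ to that group that satisfies a literal of the clause. Its bidder has at most $6M\le d$ bundles. For each group that it meets, the clause also has a *range test*, with sign $-1$ and the single pair $(\{x_M\},\{x_0\})$. Let $P=K\le4\mu$.

Suppose that a satisfying assignment restricts to assignment $t$ on a group. Price $x_a$ at $T$ and $y_a$ at $T+1$ for $a<t$, and the other way round for $a\ge t$. Together with $p_f=F$, this gives a $T$-flat vector that passes all range tests. Every set $\{x_a,y_a\}$ costs $2T+1$, and $\{x_{t-1},y_t\}$ costs $2T$. So all clause tests are passed as well.

Conversely, let $p$ be admissible. Give each group an assignment $a$ with $p_{x_a}-p_{x_{a-1}}\ge\frac34$ if there is one, and an arbitrary assignment otherwise. If a range test of the group is weakly passed, then these nonnegative differences sum to at most $\frac54$, so there is at most one such $a$. Hence a clause is satisfied whenever all of its tests are weakly passed. In the no case, at least $\kappa\mu$ tests are therefore not weakly passed.

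**Choice of parameters.** Apply Lemma 1 to the block instance.

For $d=1$, (1) shows that the optima in the yes and no cases differ by at least $T\kappa\mu-|E|$, while both are $O(T^2\mu)$. For $d\ge2$, Lemma 6 shows that they differ by at least $F\kappa\mu-4K$, while both are $O(F^2\mu)$. So there is a constant $\delta>0$, depending only on $\kappa$ and $D$, such that the two cases are separated by a factor of at least $1+\delta/T$, respectively $1+\delta/F$. This holds as soon as $T$, respectively $F$, exceeds a constant that also depends only on $\kappa$ and $D$.

Choose $T=\lfloor\delta/(2\varepsilon)\rfloor$ for $d=1$, and $F=\lfloor\delta/(2\varepsilon)\rfloor$ for $d\ge2$. If $\varepsilon_0$ is small enough, a $(1+\varepsilon)$-approximation distinguishes the two cases.

The number of blocks is $g=O(1+\mu/\log(2d))$, so $g/(wT)=O(1+\mu/X)$. For fixed $w$, $d$ and $\varepsilon$, the valuations are bounded integers, and
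$$N\le\mu^{O(1)}\,2^{O(\mu/X)},$$
where the constant in the last exponent depends only on $\kappa$ and $D$. Constructing the instance and running an $O(N^{cX})$ time algorithm takes time $\mu^{O(1)}2^{O((c+1/X)\mu)}$. Since $1/X<\varepsilon_0$, this is $O(2^{\zeta\mu})$ for sufficiently small $c$ and $\varepsilon_0$, contradicting Gap-ETH. □
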